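\documentclass[10pt,a4paper]{article}
\usepackage[margin=3.24cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\trace}{trace}
\newcommand{\cQ}{\mathcal Q}

\title{\Large\bf The worst-case number of breakpoints and of losses of robust isolated calmness in spectral and Ky Fan norm regularized least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor in the exponent, the worst-case complexity of the regularization path of least squares problems over $m\times n$ matrices, $n\ge m\ge13$. The regularizer may be the spectral norm, the nuclear norm or any other Ky Fan norm. For injective designs, the largest possible number of points at which the path is not analytic is $(2n/m)^{\Theta(m^2)}$. For arbitrary designs, the largest possible number of times that the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) mapping is lost or regained is also $(2n/m)^{\Theta(m^2)}$. For square matrices both numbers are $2^{\Theta(m^2)}$, whereas a Lasso path in $m$ variables has fewer than $3^m$ breakpoints. Our extremal instances have data of exponential bit length. With data of polynomial bit length we obtain the exponent $m^{2-o(1)}$.

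\medskip
\noindent
{\bf MSC codes:} 90C25, 90C31, 90C22, 65K10
\end{abstract}

\section{Introduction}
We study the family of regularized matrix least squares problems
\begin{equation}\label{p}
\min_{X\in\Re^{m\times n}}\quad F_\lambda(X):=\frac12\|\cQ X-b\|^2+\lambda\theta_k(X),\qquad \lambda>0,
\end{equation}
where $m\le n$, the design $\cQ:\Re^{m\times n}\to\Re^\ell$ is a linear operator, $b\in\Re^\ell$, and $\theta_k(X)$ is the Ky Fan $k$-norm, that is, the sum of the $k$ largest singular values of $X$. The spectral norm $\theta_1=\|\cdot\|_2$ arises in matrix approximation \cite{W93,TT98}, and the nuclear norm $\theta_m=\|\cdot\|_*$ in low-rank estimation \cite{Bach}. A suitable $\lambda$ is rarely known in advance, so one commonly follows the solution as $\lambda$ varies \cite{Bach,MMBS,GJL}.

For a fixed $\lambda$, the stability of such problems is well understood. The central property is the isolated calmness of the KKT mapping (see Definition \ref{def-ic}), which yields linear convergence of the alternating direction method of multipliers \cite{HSZ}. Ding, Sun and Zhang \cite{DSZ} characterize its robust form for a large class of conic programs. For the nuclear norm, Cui and Sun \cite{CS} express it through the strict Robinson constraint qualifications of the primal and dual problems. Yin, Chen and Zhang \cite{YCZ} take up the spectral norm and ask about the Ky Fan norms. Nghia and Pham \cite{NP} give tangent cone criteria for a class of regularizers that contains all these norms. Each of these tests concerns one solution, and its form depends on the multiplicities of the singular values there. None of them tells how often these multiplicities, or the outcome of the test, can change with $\lambda$.

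For polyhedral problems the complexity of the path is known. Mairal and Yu \cite{MY} prove that a Lasso path in $m$ variables has $(3^m+1)/2$ linear pieces in the worst case, and G\"artner, Jaggi and Maria \cite{GJM} construct exponentially long paths for support vector machines. Restricted to diagonal matrices, the nuclear norm problem is a Lasso. The resulting bound $2^{\Omega(m)}$ is the only lower bound for (\ref{p}) that we know of, while general estimates of real algebraic geometry allow $2^{O(mn)}$ breakpoints. In parametric semidefinite programming, Hauenstein et al.\ \cite{HMTT} show that there are finitely many transition points. The algebraic degree of a semidefinite program of order $m$ can be $2^{\Omega(m^2)}$ \cite{FS}, but this counts complex critical points, which need be neither real nor feasible.

It is therefore natural to ask whether the path of (\ref{p}) is governed by the $m$ singular values or by the $mn$ entries. We show that it is governed by the $m^2$ entries of the Gram matrix $XX^T$. For all $n\ge m\ge13$ and all $k$, the worst-case number of breakpoints for injective $\cQ$, and the worst-case number of switches of robust isolated calmness for arbitrary $\cQ$, are both
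\begin{equation}\label{order}
(2n/m)^{\Theta(m^2)},
\end{equation}
with absolute constants in the exponent (Theorem \ref{main}). The instances that attain (\ref{order}) have data of exponential bit length. With polynomial bit length we reach the exponent $m^{2-o(1)}$. As a by-product, the rank of the solution of a one-parameter linear semidefinite program of order $4m$ can change $2^{\Omega(m^2)}$ times.

The polyhedral constructions use one new variable for each multiplication of the number of pieces, and only $m$ singular values are available. We use the curvature of the spectral norm ball instead. Its optimality conditions contain a matrix product, from which we extract $\Omega(mn)$ successive scalar multiplications. These evaluate a composition of $\Omega(m^2)$ Chebyshev polynomials, and a single singular value records the sign of the result. The idea of extracting many scalar products from a matrix product is due to Strassen \cite{Str}, and our index pattern is the one of Ruzsa and Szemer\'edi \cite{RS}. Separation of scales is also used in \cite{MY}. What has to be added is an order of the multiplications in which the unwanted products are negligible while the problem stays convex. The upper bound rests on a theorem of Basu and Kettner \cite{BK}.

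Section 2 fixes the terminology and collects two known facts. Section 3 contains the construction over the spectral norm ball. In Section 4 we transfer it to problem (\ref{p}) and prove the matching upper bound. Section 5 lists some open questions.

We use the following notation.
\begin{itemize}
\item We write $[t]=\{1,\dots,t\}$. Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$. The relation $A\succeq B$ means that $A-B$ is symmetric positive semidefinite.
\item The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_m(X)$, and $\mult X$ is the multiplicity of $\sigma_1(X)$.
\item $\Diag(A_1,\dots,A_r)$ is the block diagonal matrix with the possibly rectangular blocks $A_i$.
\item $T_d$ is the Chebyshev polynomial defined by $T_d(\cos a)=\cos da$. Thus $T_d\circ T_{d'}=T_{dd'}$.
\end{itemize}

\section{Notation and Preliminaries}
The following notion is taken from \cite{DSZ}.

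\begin{definition}\label{def-ic}
A set-valued mapping $\Gamma$ is isolated calm at $\bar v$ for $\bar z\in\Gamma(\bar v)$ if there are $c>0$ and neighborhoods $\mathcal V$ of $\bar v$ and $\mathcal Z$ of $\bar z$ such that $\|z-\bar z\|\le c\|v-\bar v\|$ whenever $v\in\mathcal V$ and $z\in\Gamma(v)\cap\mathcal Z$. It is robustly isolated calm if, in addition, $\Gamma(v)\cap\mathcal Z\ne\emptyset$ for all $v\in\mathcal V$.
\end{definition}

A matrix $X$ solves (\ref{p}) if and only if its \emph{multiplier} $S:=\cQ^*(b-\cQ X)$ belongs to $\lambda\partial\theta_k(X)$. The dual norm of $\theta_k$ is $\max\{\|\cdot\|_2,\|\cdot\|_*/k\}$, so this means that
\begin{equation}\label{opt}
\|S\|_2\le\lambda,\qquad \|S\|_*\le k\lambda,\qquad \langle S,X\rangle=\lambda\theta_k(X).
\end{equation}
Solutions exist because $F_\lambda$ is coercive. All solutions for one $\lambda$ have the same value of $\cQ X$, and hence of $\theta_k(X)$. The latter value is nonincreasing in $\lambda$. If $\cQ$ is injective, then $F_\lambda$ is strongly convex, and its unique minimizer $X_\lambda$ depends continuously on $(\lambda,\cQ,b)$. We also note that von Neumann's inequality $\langle S,X\rangle\le\sum_i\sigma_i(S)\sigma_i(X)$ gives
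\begin{equation}\label{vn}
\langle S,X\rangle=\|S\|_*\|X\|_2\quad\Longrightarrow\quad \rank S\le\mult X .
\end{equation}

As in \cite{CS,YCZ}, the KKT mapping of (\ref{p}) is
\[
S_{\rm KKT}^\lambda(v_1,v_2):=\{(X,S)\mid \cQ^*(\cQ X-b)+S=v_1,\ X-{\rm Prox}_{\lambda\theta_k}(X+S)=v_2\}.
\]

\begin{proposition}\label{qg}
Let $\overline X$ solve (\ref{p}), with multiplier $\overline S$. The following statements are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item $S^\lambda_{\rm KKT}$ is isolated calm at the origin for $(\overline X,\overline S)$.
\item $S^\lambda_{\rm KKT}$ is robustly isolated calm at the origin for $(\overline X,\overline S)$.
\item There is $c>0$ such that $F_\lambda(X)\ge F_\lambda(\overline X)+c\|X-\overline X\|^2$ whenever $\|X-\overline X\|\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $(X,S)\in S^\lambda_{\rm KKT}(v_1,v_2)$ if and only if
\[
v_1+v_2-\cQ^*\cQ v_2\in\partial F_\lambda(X-v_2)\quad\text{and}\quad S=v_1-\cQ^*(\cQ X-b).
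\]
Hence (i) is the isolated calmness of $(\partial F_\lambda)^{-1}$ at $0$ for $\overline X$. For a closed convex function this is equivalent to quadratic growth on some neighborhood of $\overline X$ \cite{AG}. By convexity, the radius of that neighborhood only affects $c$. Under (iii), the function $F_\lambda-\langle v,\cdot\rangle$ has a minimizer within distance $\|v\|/c$ of $\overline X$ whenever $\|v\|<c$, which gives (ii).
\end{proof}

Statement (iii) forces uniqueness of the solution, so these properties depend only on $\lambda$.

\begin{definition}\label{def-count}
We call $\lambda>0$ stable if the statements of Proposition \ref{qg} hold. The number of switches of (\ref{p}) is the supremum of all $r$ for which some $\lambda_0<\dots<\lambda_r$ are alternately stable and not stable. If $\cQ$ is injective, a breakpoint is a parameter near which $\lambda\mapsto X_\lambda$ is not real analytic.

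We denote by $\mathfrak B_k(m,n)$ the supremum of the number of breakpoints over all $\ell$, all $b$ and all injective $\cQ$. We denote by $\mathfrak S_k(m,n)$ the supremum of the number of switches over all $\ell$, $b$ and $\cQ$.
\end{definition}

The upper bounds use the following result.

\begin{proposition}[Basu and Kettner \cite{BK}]\label{bk}
A subset of $\Re^{D}$ defined by $r<D$ weak polynomial inequalities of degree at most two has at most $\frac32(6eD/r)^r+D$ connected components.
\end{proposition}

\section{Variational Analysis of the Spectral Norm Ball}
In this section we construct a strongly convex quadratic function whose minimizer over a growing spectral norm ball follows a Chebyshev polynomial of very high degree. We first decide which matrix entries carry which multiplications. We then analyze a model problem over the set $\{(P,Z)\mid P+P^T\succeq ZZ^T\}$, and finally pass to the ball.

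\begin{definition}\label{def-sched}
A schedule with $G$ gates, $p$ rows and $K$ bands is a sequence of triples $(i_g,j_g,\kappa_g)$, $g\in[G]$, where $i_g\ne j_g$ lie in $[p]$ and $\kappa_g$ lies in a set of $K$ labels. We require the $G$ pairs $\{i_g,j_g\}$ to be distinct, and the $2G$ cells $(i_g,\kappa_g)$, $(j_g,\kappa_g)$ to be distinct. Gate $g$ owns its pair and its two cells, and $(i_g,\kappa_g)$ is its output cell.

A triangle consists of an owned pair $\{i,j\}$ and two owned cells $(i,\kappa)$, $(j,\kappa)$. It is mixed if its three elements do not belong to a single gate, in which case they have three different owners. The schedule is admissible if, in every mixed triangle, the element whose owner has the largest index is not an output cell. It is clean if it has no mixed triangle.
\end{definition}

\begin{proposition}\label{sched}
For every integer $h\ge1$, the following schedules with $2h$ rows and $2h-1$ bands exist:
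\begin{enumerate}[label=\rm(\roman*)]
\item an admissible schedule with $h^2$ gates;
\item a clean schedule with at least $\frac13h^2\exp(-c\sqrt{\log h})$ gates, where $c$ is an absolute constant.
\end{enumerate}
\end{proposition}
\begin{proof}
To each $(i,j)\in[h]^2$ assign the triple $(i,\,h+j,\,j-i)$ and the level $2i-j$. Number the gates so that their levels are nondecreasing. This is a schedule. A triangle consists of a pair $\{i,h+j\}$, the output cell $(i,\kappa)$, and the cell $(h+j,\kappa)$, which is not an output cell. Their owners are $(i,j)$, $(i,i+\kappa)$ and $(j-\kappa,j)$, with levels
\[
2i-j,\qquad i-\kappa,\qquad j-2\kappa .
\]
These levels form an arithmetic progression with difference $j-i-\kappa$, which is nonzero if the triangle is mixed. The output cell has the middle level. This proves (i).

By Behrend's theorem \cite{Beh}, $[h]$ has a subset of size at least $h\exp(-c\sqrt{\log h})$ with no nonconstant three-term progression. Keep only the gates whose level lies in this subset. No mixed triangle remains. Each level $a\in[h]$ belongs to at least $h/3$ gates, one for each $j\in[h]$ with the parity of $a$. This proves (ii).
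\end{proof}

Now fix a schedule and an integer $d\ge2$. Put $q:=Kd$ and $N:=d^G$, and note that $Gd\le pq$. Write
\[
T_d(\beta)=c_0\beta^d+c_1\beta^{d-1}+\dots+c_d,\qquad L:=1+\sum_{l=0}^d|c_l|\le4^d .
\]
The model problem has a parameter $s\in[-1,1]$ and the variables $P\in\Re^{p\times p}$ and $x=(x_{gl})$, $g\in[G]$, $l\in[d]$. We use the conventions
\[
x_{g0}:=c_0,\qquad \beta_1:=s,\qquad \beta_g:=x_{g-1,d}\quad(g\ge2).
\]
Horner's recursion
\begin{equation}\label{horner}
x_{gl}=\beta_gx_{g,l-1}+c_l
\end{equation}
has a unique solution $x^\circ$. It satisfies $x^\circ_{gd}=T_{d^g}(s)\in[-1,1]$ and $|x^\circ_{gl}|\le L-1$.

Given $\varepsilon\in(0,1)$, we choose positive weights $\rho_g,\gamma_g,\alpha_{gl},\zeta_{gl}$ in one of two ways.
\begin{itemize}
\item[(A)] For an admissible schedule, let $\gamma_g=\varepsilon$, and let the $\nu$-th member of the list
\[
\rho_1,\ \alpha_{11},\zeta_{11},\dots,\alpha_{1d},\zeta_{1d},\ \rho_2,\ \alpha_{21},\zeta_{21},\ \dots,\ \alpha_{Gd},\zeta_{Gd}
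\]
be $\varepsilon^{3^\nu}$. Each member is at most $\varepsilon^2$ times the product of all its predecessors.
\item[(B)] For a clean schedule, with $t=(g-1)d+l$, let
\[
\rho_g=\varepsilon,\qquad \alpha_{gl}=\varepsilon^{2t},\qquad \zeta_{gl}=\varepsilon^{2t+2},\qquad \gamma_g=\varepsilon^{-4(g-1)d-3}.
\]
\end{itemize}
In both cases put $w_{gl}:=\rho_g\alpha_{gl}\zeta_{gl}$, and let $\omega<1$ be the least of the numbers $w_{gl}$ and $\rho_g/\gamma_g$.

Index the columns of a $p\times q$ matrix by the pairs $(\kappa,l)$, where $\kappa$ is a band and $l\in[d]$. Define the affine mapping $Z(x)\in\Re^{p\times q}$ by
\[
Z(x)_{j_g,(\kappa_g,l)}:=\alpha_{gl}x_{g,l-1},\qquad Z(x)_{i_g,(\kappa_g,l)}:=-\zeta_{gl}x_{gl},
\]
all other entries being zero. With $u_g:=\beta_g+\gamma_g(P_{i_gj_g}+P_{j_gi_g})$, define the convex quadratic function
\begin{equation}\label{phi}
\varphi_s(x,P):=\trace P+\sum_{g,l}\frac{w_{gl}}2(x_{gl}-c_l)^2+\sum_g\frac{\rho_g}{2\gamma_g}u_g^2 .
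\end{equation}
Its gradient with respect to $P$ is the symmetric matrix
\begin{equation}\label{B}
B=I+\sum_g\rho_gu_gE_g,
\end{equation}
where $E_g$ has ones in the positions $(i_g,j_g)$ and $(j_g,i_g)$, and zeros elsewhere.

The next proposition shows that minimizing $\varphi_s$ subject to $P+P^T\succeq Z(x)Z(x)^T$ carries out (\ref{horner}) with a small error.

\begin{proposition}\label{circuit}
There is an absolute constant $c$ with the following property. Let the weights be chosen by (A) or (B), with $\varepsilon\le2^{-cpq^2}$. Then $G\varepsilon\le1/8$, and for every $s\in[-1,1]$ there is a vector $\bar x$ for which the statements below hold. Here $\overline Z=Z(\bar x)$, $\overline P=\frac12\overline Z\,\overline Z^T$, and $\bar u$, $\overline B$ are the values of $u$, $B$ at $(\bar x,\overline P)$.
\begin{enumerate}[label=\rm(\roman*)]
\item $|\bar x_{Gd}-T_N(s)|\le\frac14$, $\|\overline Z\|\le\frac12$, $\|\overline B-I\|_2\le\frac14$, and $|\bar u_g|\le2$ for all $g$.
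\item Whenever $Z=Z(x)+R$ and $P+P^T\succeq ZZ^T$, we have
\begin{equation}\label{growth}
\varphi_s(x,P)-\varphi_s(\bar x,\overline P)\ge\frac\omega2\big(\|x-\bar x\|^2+\|u-\bar u\|^2\big)+\langle\overline B\,\overline Z,R\rangle .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We look for a critical point of $\psi(x):=\varphi_s(x,\frac12Z(x)Z(x)^T)$ in the box
\[
\mathcal X:=\{x\mid \|x-x^\circ\|_\infty\le1/4\}.
\]
Write $Z=Z(x)$, and evaluate $u$ and $B$ at $P=\frac12ZZ^T$. Then
\begin{equation}\label{dpsi}
\frac{\partial\psi}{\partial x_{gl}}=w_{gl}(x_{gl}-c_l)-\zeta_{gl}(BZ)_{i_g,(\kappa_g,l)}+\chi_{gl},
\end{equation}
where
\[
\chi_{gl}=\begin{cases}
\alpha_{g,l+1}(BZ)_{j_g,(\kappa_g,l+1)},& l<d,\\
(\rho_{g+1}/\gamma_{g+1})\,u_{g+1},& l=d,\ g<G,\\
0,& l=d,\ g=G.
\end{cases}
\]
We claim that, on $\mathcal X$,
\begin{equation}\label{three}
u_g=\beta_g+O(\varepsilon),\quad
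(BZ)_{i_g,(\kappa_g,l)}=\rho_g\alpha_{gl}\big(u_gx_{g,l-1}+O(\varepsilon)\big),\quad
\chi_{gl}=O(\varepsilon w_{gl}).
\end{equation}
In this proof the constants in $O(\cdot)$ come only from counting terms and from $|x_{gl}|\le L$. They are independent of $\varepsilon$, $s$ and $x$, and are bounded by a fixed power of $pqL$.

We have $u_g-\beta_g=\gamma_g(ZZ^T)_{i_gj_g}$ and
\begin{equation}\label{BZ}
(BZ)_{i_g,(\kappa_g,l)}=\rho_g\alpha_{gl}u_gx_{g,l-1}-\zeta_{gl}x_{gl}+\sum_{j\ne i_g,j_g}B_{i_gj}Z_{j,(\kappa_g,l)} .
\end{equation}
Each nonzero term of the last sum comes from a mixed triangle that contains the output cell of $g$.

Consider case (A). The first estimate holds because $\gamma_g=\varepsilon$ and $Z=O(1)$. By admissibility, one of the two factors in each nonzero term of the sum in (\ref{BZ}) belongs to a gate later than $g$. The weight of that factor is at most $\varepsilon^2\rho_g\alpha_{gl}$, and so is $\zeta_{gl}$. This gives the second estimate. The third follows from $\alpha_{g,l+1}\le\varepsilon^2w_{gl}$ and $\rho_{g+1}/\gamma_{g+1}\le\varepsilon w_{gd}$.

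Consider case (B), where $w_{gl}=\varepsilon^{4t+3}$ with $t=(g-1)d+l$. As there is no mixed triangle, only the band $\kappa_g$ contributes to $(ZZ^T)_{i_gj_g}$. This entry is therefore $O(\varepsilon^{4(g-1)d+6})$, which gives the first estimate. The sum in (\ref{BZ}) vanishes and $\zeta_{gl}=\varepsilon\rho_g\alpha_{gl}$, which gives the second. For $l<d$, only the rows $i_g$ and $j_g$ of $Z$ contribute to $(BZ)_{j_g,(\kappa_g,l+1)}$, so $\chi_{gl}=O(\alpha_{g,l+1}^2)=O(\varepsilon^{4t+4})$. Finally, $\rho_{g+1}/\gamma_{g+1}=\varepsilon w_{gd}$. This proves (\ref{three}).

By (\ref{dpsi}) and (\ref{three}),
\[
\frac{\partial\psi}{\partial x_{gl}}=w_{gl}\big(x_{gl}-\beta_gx_{g,l-1}-c_l-r_{gl}(x)\big),
\]
where the functions $r_{gl}$ are continuous and $|r_{gl}|\le\eta$ on $\mathcal X$ for some $\eta=O(\varepsilon)$. Since $Gd\le pq$ and $L\le4^q$, a large enough $c$ ensures that $(L+2)^{Gd}\eta\le1/4$.

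For $x\in\mathcal X$, define $\hat x$ in lexicographic order of $(g,l)$ by
\[
\hat x_{gl}=\hat\beta_g\hat x_{g,l-1}+c_l+r_{gl}(x),
\]
with the same conventions as before. If all earlier coordinates of $\hat x-x^\circ$ have modulus at most $a\le1/4$, then the next one has modulus at most $(L+1)a+\eta$. By induction, the $t$-th has modulus at most $(L+2)^t\eta$. Hence $x\mapsto\hat x$ maps $\mathcal X$ continuously into itself. Brouwer's theorem gives a fixed point $\bar x$, and $\nabla\psi(\bar x)=0$.

We have $\overline Z=O(\varepsilon)$ and $|\bar u_g|\le\frac54+O(\varepsilon)$. After enlarging $c$, we obtain $\|\overline Z\|\le\frac12$, $|\bar u_g|\le2$ and $G\varepsilon\le\frac18$. Since $\rho_g\le\varepsilon$, it follows that $\|\overline B-I\|_2\le2G\varepsilon\le\frac14$. This proves (i).

To prove (ii), expand the quadratic function (\ref{phi}) at $(\bar x,\overline P)$:
\[
\varphi_s(x,P)-\varphi_s(\bar x,\overline P)\ge\frac\omega2\big(\|x-\bar x\|^2+\|u-\bar u\|^2\big)+\langle\nabla_x\varphi_s(\bar x,\overline P),x-\bar x\rangle+\langle\overline B,P-\overline P\rangle .
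\]
Since $\overline B\succeq0$,
\[
\langle\overline B,P-\overline P\rangle\ge\tfrac12\langle\overline B,ZZ^T-\overline Z\,\overline Z^T\rangle\ge\langle\overline B\,\overline Z,Z-\overline Z\rangle .
\]
The mapping $Z(\cdot)$ is affine, so $\nabla\psi(\bar x)=0$ gives
\[
\langle\nabla_x\varphi_s(\bar x,\overline P),x-\bar x\rangle+\langle\overline B\,\overline Z,Z(x)-\overline Z\rangle=0 .
\]
These three relations yield (\ref{growth}).
\end{proof}

We can now state the main result of this section.

\begin{proposition}\label{ball}
Suppose that there is an admissible schedule with $G$ gates, $p$ rows and $K$ bands. Let $d\ge2$, $N=d^G$, and
\begin{equation}\label{size}
n\ge m\ge p+2,\qquad n\ge p+Kd+2 .
\end{equation}
Then there are an injective $\cQ$, a vector $b$, numbers $\frac13=\tau_0<\dots<\tau_N=1$ and matrices $X^0,\dots,X^N\in\Re^{m\times n}$ such that, with $S^\nu:=\cQ^*(b-\cQ X^\nu)$, the following hold:
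\begin{enumerate}[label=\rm(\roman*)]
\item $\|X^\nu\|_2=\tau_\nu$ and $\langle S^\nu,X^\nu\rangle=\tau_\nu\|S^\nu\|_*$.
\item $\rank S^\nu=\mult X^\nu$, and this number is $p+2$ for even $\nu$ and $p+1$ for odd $\nu$.
\item $X^\nu=\Diag(X_0^\nu,y^\nu)$ and $S^\nu=\Diag(S_0^\nu,\mu^\nu)$ with scalars $y^\nu,\mu^\nu$. For even $\nu$, $y^\nu=\tau_\nu$ and $\mu^\nu>0$. For odd $\nu$, $|y^\nu|<\tau_\nu$ and $\mu^\nu=0$.
\end{enumerate}
If the schedule is clean, then $(\cQ,b)$ can be taken rational, of bit length polynomial in $n$.
\end{proposition}
\begin{proof}
Use the weights (B) if the schedule is clean, and (A) otherwise. Let $\varepsilon$ be the largest power of two allowed in Proposition \ref{circuit}, and let $\delta$ be the largest power of two with $(2p+3)\delta\le\omega/32$.

Write $Y\in\Re^{p\times(p+q)}$ as $Y=[\,I-\delta^2P\quad\delta Z\,]$. Then
\begin{equation}\label{para}
\|Y\|_2\le1\iff P+P^T\succeq ZZ^T+\delta^2PP^T .
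\end{equation}
Put $x_{gl}:=-Z_{i_g,(\kappa_g,l)}/\zeta_{gl}$ and $R:=Z-Z(x)$. The affine mapping $Y\mapsto(P,x,R)$ is injective. Hence
\[
f_s(Y,y):=\varphi_s(x,P)+\delta\|P\|^2+\delta^{-1}\|R\|^2+\delta(y-1-x_{Gd})^2
\]
is a strongly convex quadratic function of $Y$ and $y\in\Re$. Let $(Y,y)$ now denote its minimizer subject to $\|Y\|_2\le1$ and $|y|\le1$.

We first locate this minimizer. By (\ref{para}), the point given by $P=\overline P+\delta I$, $Z=\overline Z$ and $y=1$ is feasible, since $\|\overline P+\delta I\|_2\le1$. It has $u=\bar u$, and its objective value is at most $\varphi_s(\bar x,\overline P)+(2p+2)\delta$. At the minimizer we may apply (\ref{growth}), together with
\[
\langle\overline B\,\overline Z,R\rangle+\delta^{-1}\|R\|^2\ge-\tfrac14\delta\|\overline B\,\overline Z\|^2\ge-\delta .
\]
Comparing the two objective values, we obtain
\[
\frac\omega2\big(\|x-\bar x\|^2+\|u-\bar u\|^2\big)+\delta\|P\|^2\le(2p+3)\delta\le\frac\omega{32}.
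\]
It follows that
\begin{equation}\label{close}
|x_{Gd}-T_N(s)|\le\tfrac12,\qquad |u_g|\le\tfrac94,\qquad \delta\|P\|\le\tfrac1{32}.
\end{equation}

By (\ref{close}), the matrix $\nabla_Pf_s=I+\sum_g\rho_gu_gE_g+2\delta P$ differs from $I$ by at most $\frac9{32}+\frac1{16}$ in the spectral norm. It is therefore nonsingular. The first $p$ columns of $S_Y:=-\nabla_Yf_s$ form the matrix $\delta^{-2}\nabla_Pf_s$, so $\rank S_Y=p$. Optimality gives $\langle S_Y,Y\rangle=\|S_Y\|_*$. By (\ref{vn}), all $p$ singular values of $Y$ equal $1$.

Next put $\mu:=-\partial f_s/\partial y$, and take $s=s_\nu:=\cos(\nu\pi/N)$, so that $T_N(s)=(-1)^\nu$. The number $y$ is the point of $[-1,1]$ nearest to $1+x_{Gd}$. By (\ref{close}), we have $y=1$ and $\mu>0$ for even $\nu$, while $|y|\le\frac12$ and $\mu=0$ for odd $\nu$.

It remains to turn $s$ into the radius of the ball. Put $t:=s+2\in[1,3]$. After completing the square in $\trace P+\delta\|P\|^2$, we can write
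\[
f_s(Y,y)=\tfrac12\|\mathcal A(Y,y)-v-tv'\|^2+\text{const},
\]
where the linear operator $\mathcal A$ is injective and $\mathcal A,v,v'$ do not depend on $t$. Decompose $X\in\Re^{m\times n}$ as $\Diag(Y,y_0,0,y)+X'$, where $y_0\in\Re$ and $X'$ holds all entries other than those of $Y$, $y_0$ and $y$. This is possible by (\ref{size}). Define
\[
\cQ X:=\big(\mathcal A(Y,y)-y_0v,\ y_0,\ X'\big),\qquad b:=(v',\,M,\,0).
\]
Here $M$ is an integer larger than $1+|\langle v,\mathcal A(Y,y)-v-tv'\rangle|$ for all feasible $(Y,y)$ and all $t\in[1,3]$. The operator $\cQ$ is injective. For the minimizer $(Y,y)$ of $f_s$ and $X=\Diag(Y,1,0,y)$, we get
\[
S:=\cQ^*(tb-\cQ X)=\Diag(S_Y,\mu_0,0,\mu),
\]
where $\mu_0=\langle v,\mathcal A(Y,y)-v-tv'\rangle+tM-1>0$. Thus $\|X\|_2=1$ and $\langle S,X\rangle=\|S\|_*$. For $s=s_\nu$, set $\tau_\nu:=1/t$ and $X^\nu:=X/t$. Then $S^\nu=S/t$, and (i)--(iii) follow.

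In case (B), the numbers $\varepsilon$ and $\delta$ and all the weights are powers of two whose exponents are polynomial in $pq$. Every power of two is a sum of at most two rational squares. Hence $\mathcal A$, $v$, $v'$ and $M$ can be taken rational and of polynomial bit length.
\end{proof}

\section{The Breakpoints and the Robust Isolated Calmness}
We first apply Proposition \ref{ball} to the spectral and nuclear norms. We then prove the upper bound, and finally combine these results for all Ky Fan norms.

\begin{theorem}\label{th-break}
Under the assumptions of Proposition \ref{ball}, for each of $k=1$ and $k=m$ there is a problem (\ref{p}) with injective design that has at least $N$ breakpoints. Along its path, $\mult X_\lambda$ for $k=1$, and $\rank X_\lambda$ for $k=m$, alternates at least $N$ times between $p+1$ and $p+2$. Both properties persist under all sufficiently small perturbations of the data.
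\end{theorem}
\begin{proof}
Let $k=1$, and take the data of Proposition \ref{ball}. By (\ref{opt}), $X^\nu$ solves (\ref{p}) for $\lambda_\nu:=\|S^\nu\|_*>0$, with multiplier $S^\nu$. Since $\|X^\nu\|_2$ is strictly increasing in $\nu$, we have $\lambda_0>\dots>\lambda_N$.

The solution $X$ and its multiplier $S$ depend continuously on $(\lambda,\cQ,b)$, and $\rank S\le\mult X$ by (\ref{vn}). The rank is lower semicontinuous, the multiplicity is upper semicontinuous, and the two agree at $\lambda_\nu$. Hence both are constant near $(\lambda_\nu,\cQ,b)$. This proves the alternation and its persistence.

If $X_\lambda$ were analytic on $(\lambda_{\nu+1},\lambda_\nu)$, all minors of its multiplier would be analytic there. The rank of the multiplier would then be constant outside a discrete set. But it takes different constant values near the two ends. So each of these $N$ intervals contains a breakpoint.

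For $k=m$, use the design $\widehat\cQ:=\cQ(\cQ^*\cQ)^{-1}$ and the same $b$. Then
\[
\widehat\cQ^*(b-\widehat\cQ S^\nu)=(\cQ^*\cQ)^{-1}(\cQ^*b-S^\nu)=X^\nu .
\]
By (\ref{opt}), $S^\nu$ solves this problem for $\lambda=\tau_\nu$, with multiplier $X^\nu$. The same argument applies with the roles of the solution and the multiplier exchanged.
\end{proof}

With an injective design every $\lambda$ is stable. The next theorem shows that a one-dimensional kernel suffices to turn each alternation into a switch.

\begin{theorem}\label{th-switch}
Under the assumptions of Proposition \ref{ball}, for both the spectral and the nuclear norm there is a problem (\ref{p}) over $\Re^{(m+1)\times(n+1)}$ with the following properties. Its design has a one-dimensional kernel. Along a strictly monotone sequence of $N+1$ parameters, stable parameters alternate with parameters at which the solution is not unique.
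\end{theorem}
\begin{proof}
For $W\in\Re^{(m+1)\times(n+1)}$, put $y_1:=W_{mn}$ and $y_2:=W_{m+1,n+1}$. Let $W'$ collect the entries of the last row and the last column other than $y_2$. Let $\pi_a(W)$ be the upper left $m\times n$ block of $W$, with $y_1$ replaced by $a(y_1+y_2)$. We use the loss functions
\[
\tfrac12\|\cQ\pi_{1/2}(W)-b\|^2+\tfrac12\|W'\|^2\qquad\text{and}\qquad \tfrac12\|\widehat\cQ\pi_1(W)-b\|^2+\tfrac12\|W'\|^2
\]
for the spectral and the nuclear norm, respectively. In both cases the kernel of the new design $\widetilde\cQ$ is spanned by $D:=\Diag(0,1,-1)$.

Fix $\nu$, and put
\[
\widetilde X:=\Diag(X^\nu_0,y^\nu,y^\nu),\qquad \widetilde S:=\Diag(S^\nu_0,\mu^\nu/2,\mu^\nu/2).
\]
Then
\begin{equation}\label{pair}
\|\widetilde X\|_2=\tau_\nu,\qquad \|\widetilde S\|_*=\lambda_\nu,\qquad \langle\widetilde S,\widetilde X\rangle=\lambda_\nu\tau_\nu .
\end{equation}
In the spectral problem, $\widetilde X$ has the multiplier $\widetilde S$, and so it is a solution for $\lambda=\lambda_\nu$. In the nuclear problem, $\widetilde S$ has the multiplier $\widetilde X$, and so it is a solution for $\lambda=\tau_\nu$.

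By Proposition \ref{ball}, for all small $|a|$ the relations (\ref{pair}) remain valid if we replace $\widetilde S$ by $\widetilde S+aD$ when $\nu$ is even, or $\widetilde X$ by $\widetilde X+aD$ when $\nu$ is odd. In each problem, the matrix that can be moved in this way is alternately the solution and the multiplier.

If it is the solution, then the solution is not unique, because $\widetilde\cQ D=0$. Suppose that it is the multiplier, and denote the solution by $\overline W$. For some $a>0$, adding $\pm aD$ to the multiplier gives two subgradients of the regularization term at $\overline W$. Therefore
\[
F_\lambda(W)-F_\lambda(\overline W)\ge\tfrac12\|\widetilde\cQ(W-\overline W)\|^2+a|\langle D,W-\overline W\rangle| .
\]
Since $D$ spans $\ker\widetilde\cQ$, this implies statement (iii) of Proposition \ref{qg}.
\end{proof}

We turn to the upper bound. The point is that optimality and stability can be expressed by $O(m^2)$ quadratic conditions, however large $n$ is.

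\begin{theorem}\label{th-upper}
There is an absolute constant $C$ such that $\mathfrak B_k(m,n)$ and $\mathfrak S_k(m,n)$ are at most $(2n/m)^{Cm^2}$ whenever $1\le k\le m\le n$.
\end{theorem}
\begin{proof}
Consider a system of at most $cm^2$ equations and weak or strict inequalities of degree at most two in at most $cmn$ variables, where $c$ is an absolute integer constant. An equation amounts to two weak inequalities. A strict inequality $f>0$ can be replaced by $f\ge a$, $a\ge0$, $aa'\ge1$, with two new variables. After adding trivial inequalities and free variables, we may apply Proposition \ref{bk} with $r=3cm^2$ and $D=6cmn$. Thus the projection of the solution set onto one coordinate has at most
\begin{equation}\label{comp}
\tfrac32(12en/m)^{3cm^2}+6cmn=(2n/m)^{O(m^2)}
\end{equation}
connected components.

The relation $\sigma=\sigma(X)$ holds if and only if there are $U,A\in\Re^{m\times m}$ with
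\[
U^TU=I,\qquad A=U\Diag(\sigma_1,\dots,\sigma_m),\qquad XX^T=AA^T,\qquad \sigma_1\ge\dots\ge\sigma_m\ge0 .
\]
These are $O(m^2)$ conditions of degree at most two. The multiplier is affine in $X$, so its singular values can be described in the same way. By (\ref{opt}), the statement that $\lambda>0$ and $X$ solves (\ref{p}) is therefore expressed by a system of the above kind.

\emph{Switches.} Let $\lambda_0<\dots<\lambda_r$ be alternately stable and not stable. Choose one growth constant $c'>0$ that works in Proposition \ref{qg}(iii) for all the stable $\lambda_i$. Let $\Lambda$ be the set of $\lambda>0$ for which there are a solution $X$ and a matrix $X'$ with
\[
0<\|X'-X\|^2\le1,\qquad F_\lambda(X')<F_\lambda(X)+c'\|X'-X\|^2 .
\]
With $\sigma(X)$ and $\sigma(X')$ as variables, these conditions are quadratic. So (\ref{comp}) bounds the number of components of $\Lambda$. Among the $\lambda_i$, the set $\Lambda$ contains exactly those that are not stable. It therefore has at least $r/2$ components, which bounds $r$.

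\emph{Breakpoints.} Let $\cQ$ be injective. For $J\subseteq[m]$, let $\Sigma_J$ be the relatively open cone of vectors $\sigma$ with $\sigma_i>\sigma_{i+1}$ for $i\in J$ and $\sigma_i=\sigma_{i+1}$ for $i\notin J$, where $\sigma_{m+1}:=0$. Put
\[
\mathcal M_J:=\{X\mid\sigma(X)\in\Sigma_J\},\qquad \Lambda_J:=\{\lambda>0\mid X_\lambda\in\mathcal M_J\}.
\]
The $2^m$ sets $\Lambda_J$ partition $(0,\infty)$, and (\ref{comp}) applies to each of them. It suffices to show that $X_\lambda$ is analytic on the interior of $\Lambda_J$.

The set $\mathcal M_J$ is the image of the analytic mapping
\[
(U,V,\sigma)\mapsto U[\,\Diag(\sigma_1,\dots,\sigma_m)\quad0\,]V^T,
\]
where $U$ and $V$ are orthogonal and $\sigma\in\Sigma_J$. The group of pairs $(U,V)$ that fix the middle factor is the same for all $\sigma\in\Sigma_J$, and the tangent vectors to its orbit have zero diagonal. Hence the mapping has constant rank. The common stabilizer and the compactness of the orthogonal groups also show that it is open onto its image. So $\mathcal M_J$ is an embedded analytic submanifold, on which $\sigma(\cdot)$, and hence $\theta_k$, is analytic.

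For $\lambda\in\Lambda_J$, the matrix $X_\lambda$ minimizes $F_\lambda$ on $\mathcal M_J$, with quadratic growth by strong convexity. In a chart of $\mathcal M_J$, the Hessian at $X_\lambda$ is thus positive definite. The analytic implicit function theorem and the continuity of $X_\lambda$ complete the proof.
\end{proof}

We can now determine the order of both quantities.

\begin{theorem}\label{main}
There are absolute constants $C,c>0$ such that the following statements hold for all $n\ge m\ge13$ and all $k\in[m]$.
\begin{itemize}
\item[(a)] $(2n/m)^{m^2/1152}\le\mathfrak B_k(m,n)\le(2n/m)^{Cm^2}$.
\item[(b)] $(2n/m)^{m^2/1152}\le\mathfrak S_k(m,n)\le(2n/m)^{Cm^2}$. The lower bound holds already for designs with a one-dimensional kernel.
\item[(c)] For rational data of bit length polynomial in $n$, both lower bounds hold with the exponent $m^2\exp(-c\sqrt{\log m})$ in place of $m^2/1152$.
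\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{th-upper}. For the lower bounds, we place a nuclear or spectral norm problem in an $m_1\times n_1$ block $X_1$ of $X$. If $k\ge m-k+1$, we use the nuclear norm and $(m_1,n_1)=(k,n)$. Otherwise we use the spectral norm and $(m_1,n_1)=(m-k+1,n-k+1)$. In both cases $m_1\ge(m+1)/2$ and $n_1/m_1\ge n/m$.

Put
\[
h:=\lfloor(m-1)/12\rfloor,\qquad d:=\lfloor3n/m\rfloor-1,\qquad p:=2h,\qquad K:=2h-1 .
\]
Then $h\ge m/24$ and $d\ge\max\{2,n/m\}\ge(2n/m)^{1/2}$. Moreover,
\[
m_1-1\ge6h\ge p+2,\qquad n_1-1\ge(m_1-1)\frac nm\ge2h(d+1)\ge p+Kd+2 .
\]
Hence (\ref{size}) holds for the sizes $m_1\times n_1$ and $(m_1-1)\times(n_1-1)$. Apply Theorems \ref{th-break} and \ref{th-switch} with the schedule of Proposition \ref{sched}(i). They give problems over $\Re^{m_1\times n_1}$ with at least
\[
N=d^{h^2}\ge(2n/m)^{m^2/1152}
\]
breakpoints and switches, respectively. Let $F^1_\lambda$ be the objective function of either problem.

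In the nuclear case, let $X_1$ consist of the first $k$ rows of $X$ and $X'$ of the others. Add $\frac12\|X'\|^2$ to the loss. Since $\theta_k(X)\ge\|X_1\|_*$,
\[
F_\lambda(X)\ge F^1_\lambda(X_1)+\tfrac12\|X'\|^2,
\]
with equality when $X'=0$.

In the spectral case, write $X=\Diag(X_0,X_1)+X'$, where $X_0$ is square of order $k-1$ and $X'$ holds the off-diagonal blocks. Add $\frac12\|X_0-MI\|^2+\frac12\|X'\|^2$ to the loss, where $M:=\lceil1+\lambda_0\rceil$. Since $\theta_k(X)\ge\trace X_0+\|X_1\|_2$,
\[
F_\lambda(X)\ge F^1_\lambda(X_1)+\tfrac12\|X_0-(M-\lambda)I\|^2+\tfrac12\|X'\|^2+(k-1)\big(M\lambda-\tfrac12\lambda^2\big).
\]
Equality holds when $X_0=(M-\lambda)I$, $X'=0$ and $\|X_1\|_2\le M-\lambda$. For $\lambda\in[\lambda_N,\lambda_0]$, every minimizer of $F^1_\lambda$ has spectral norm at most $\tau_N=1\le M-\lambda$.

In both cases, on the relevant range of $\lambda$, the solutions of the large problem are exactly those of the small one, completed by entries that are affine in $\lambda$. The displayed inequalities show that quadratic growth is inherited as well. So the breakpoints, the stable parameters and the parameters of nonuniqueness found above are all preserved. The dimension of the kernel is unchanged. This proves (a) and (b).

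For (c), use the clean schedule of Proposition \ref{sched}(ii) instead. Proposition \ref{ball} then gives data of polynomial bit length. The later steps involve one inversion of a rational matrix, the mappings $\pi_a$, and an integer $M$ of polynomial bit length, so they preserve this property.
\end{proof}

A linear program with $4m$ inequalities has at most $2^{4m}$ active sets. The next corollary shows that a linear matrix inequality of the same order allows far longer parametric paths.

\begin{corollary}\label{sdp}
For every $m\ge13$ there is a linear semidefinite program, with a fixed matrix inequality of order $4m$ and a cost that is affine in $\lambda>0$, that has the following properties. Its solution is unique for every $\lambda$, and the rank of the optimal slack matrix changes at least $2^{m^2/1152}$ times.
\end{corollary}
\begin{proof}
Take the injective instance constructed above for $k=1$ and $n=m$. Up to a constant, its loss equals $\frac12\|\mathcal R(X)\|^2$ for an affine bijection $\mathcal R$ of $\Re^{m\times m}$. Minimize $\frac12\trace H+\lambda\tau$ over $X$, $\tau$ and symmetric $H$, subject to
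\[
\Diag\left(\begin{pmatrix}\tau I&X\\X^T&\tau I\end{pmatrix},\ \begin{pmatrix}H&\mathcal R(X)\\\mathcal R(X)^T&I\end{pmatrix}\right)\succeq0 .
\]
The unique solution is $X=X_\lambda$, $\tau=\|X_\lambda\|_2$ and $H=\mathcal R(X_\lambda)\mathcal R(X_\lambda)^T$. When $X_\lambda\ne0$, the slack matrix has rank $3m-\mult X_\lambda$. The conclusion follows from Theorem \ref{th-break}.
\end{proof}

\begin{remark}
For wide matrices, the sharp order is attained with short data. Let $p=m-2$, take one gate for each of the $G=\binom{m-2}2$ pairs of rows, and give each gate its own band. This schedule is clean. If $m\ge4$ and $n\ge m+2G$, Theorem \ref{th-break} gives $\lfloor(n-m)/G\rfloor^G$ breakpoints for the spectral and nuclear norms, with data of polynomial bit length. For $n\ge m^3$ this number is $(2n/m)^{\Omega(m^2)}$.
\end{remark}

\section{Conclusion}
For least squares problems over $m\times n$ matrices, $n\ge m\ge13$, regularized by any Ky Fan norm, we have shown that the worst-case number of breakpoints for injective designs is $(2n/m)^{\Theta(m^2)}$. For arbitrary designs, the worst-case number of switches of robust isolated calmness has the same order. The outcome of the pointwise stability tests can therefore change $2^{\Omega(m^2)}$ times along one path, even without constraints and with a design whose kernel is a line.

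Several questions remain open. We have not determined the best constant in the exponent. For square matrices, we do not know whether data of polynomial bit length can produce $2^{\Omega(m^2)}$ breakpoints, or whether some loss as in Theorem \ref{main}(c) is necessary. Our designs are also very badly conditioned, and it would be useful to know how many breakpoints can occur for well-conditioned or randomly perturbed designs.

\end{document}
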